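# A projection approach to optimal boundary control of steady Navier-Stokes flows with small data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the first order optimality conditions of Manzoni, Quarteroni and Salsa for the Dirichlet boundary control of steady Navier-Stokes flows with a free outflow. The domain is bounded, Lipschitz, and of dimension two or three. As in their work, the boundary data are small and the state is the corresponding small solution. The proof rests on *(i)* one projection formula, which reduces both the state and the adjoint system to contractions, and *(ii)* an exact identity for the increment of the cost. The existence of an optimal control and the differentiability of the solution map then take a few lines each, and the bound allowed on the data is at least 7.5 times the original one. An example in an annulus shows that uniqueness of the state has to be understood among small solutions.

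## 1 Introduction

Steering a viscous fluid through the velocity on part of the boundary is a basic optimal control problem (OCP). In applications such as blood flow, the domain is truncated by an outlet carrying a Neumann condition. Kinetic energy may enter through the outlet, so the usual a priori estimate is lost, and the analysis is carried out for small data.

In this setting Manzoni, Quarteroni and Salsa [13] treat the Dirichlet condition by a Lagrange multiplier and minimize a vorticity or tracking functional. Their main result, [13, Thm. 7.1], states that every optimal control has a unique adjoint state and satisfies a variational inequality involving the adjoint boundary stress. We prove it again as Theorem 7.1. We also prove the other three theorems of [13], on the state problem, on the existence of an optimal control and on differentiability. No result of [13] is used.

One point of interpretation must be settled first. Uniqueness of the state is asserted without qualification in [13, Thm. 3.3]. The proof given there yields it in a ball, and the feasible set in the proof of [13, Thm. 5.1] is restricted to a ball as well. We prove uniqueness in an explicit ball containing all the states constructed in [13]. The unqualified assertion is false for general domains, even with zero data (Proposition 8.1).

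Let us review the closest earlier work. The multiplier formulation for Dirichlet controls was analyzed by Gunzburger, Hou and Svobodny [9], without an outlet. For mixed conditions, Fursikov and Rannacher [6] study Neumann controls in the plane. Guerra, Sequeira and Tiago [8] prove the existence of an optimal Dirichlet control. They construct the state by a contraction around the Stokes problem, as we shall, and do not derive optimality conditions. The usual route to those conditions combines the theory of saddle point problems [4, 7], the differentiability of the solution map, and an abstract multiplier theorem [10]. In [13] this route also involves a family of Oseen solvers and the self-adjointness of the Stokes solver.

Our argument needs none of these steps, nor the implicit function theorem. The viscous form is a multiple of the inner product of the velocity space, so the Stokes problem is solved explicitly by an orthogonal projection. A single bound on the linearized convection term then gives both the state and the adjoint state. Testing each of the two problems with the solution of the other gives the derivative of the cost.

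The individual devices are known, and our contribution is to reduce the whole analysis to them. The projection formula is the null space method of linear algebra [2, Sect. 6]. Differentiating a cost when the state is only known to be Lipschitz continuous is an idea used by Ito, Kunisch and Peichl [11] in shape optimization. Expansions of the cost with the adjoint state in the remainder are used for semilinear equations in [1].

The paper is organized in the following way. Section 2 fixes the setting, Section 3 contains the projection formula, and Section 4 applies it to the state problem. Sections 5 and 6 deal with existence and differentiability. The optimality conditions are proved in Section 7, which relies only on Sections 3 and 4. Section 8 contains the example of non-uniqueness and is not needed elsewhere.

## 2 Problem formulation

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded connected Lipschitz domain. Up to null sets, its boundary $\Gamma$ is the disjoint union of nonempty relatively open parts $\Gamma_1$, $\Gamma_w$, $\Gamma_{out}$, and $\Gamma_1$ is divided into open parts $\Gamma_c$ and $\Gamma_{in}$. For $\nu>0$ the state system is

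$$
\begin{cases}
-\nu\Delta\mathbf v+(\mathbf v\cdot\nabla)\mathbf v+\nabla\pi=\mathbf 0,\quad \operatorname{div}\mathbf v=0\quad\text{in }\Omega,\\
\mathbf v=\mathbf u\ \text{ on }\Gamma_c,\qquad \mathbf v=\mathbf v_{in}\ \text{ on }\Gamma_{in},\qquad \mathbf v=\mathbf 0\ \text{ on }\Gamma_w,\\
\pi\mathbf n-\nu\,\partial_{\mathbf n}\mathbf v=\mathbf 0\quad\text{on }\Gamma_{out}.
\end{cases}
$$

Velocities belong to the Hilbert space

$$
X=\{\mathbf v\in H^1(\Omega)^d:\mathbf v=\mathbf 0\text{ on }\Gamma_w\},\qquad
(\mathbf v,\mathbf w)=\int_\Omega\nabla\mathbf v:\nabla\mathbf w\,dx,
$$

whose norm is written $\|\cdot\|$. Boundary data belong to the Hilbert space $\mathcal T_1=H^{1/2}_{00}(\Gamma_1)^d$ of fields whose extension by zero lies in $H^{1/2}(\Gamma)^d$. Controls belong to $\mathcal U=H^1_0(\Gamma_c)^d$.

As in [13], we assume that $(\mathbf u,\mathbf k)_{\mathcal U}=\int_{\Gamma_c}\nabla\mathbf u:\nabla\mathbf k\,d\sigma$ defines the topology of $\mathcal U$, and that the trace on $\Gamma_1$ is bounded from $X$ into $\mathcal T_1$. A cut-off shows that the latter holds when $\Gamma_1$ is at positive distance from $\Gamma_{out}$.

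Controls and the datum $\mathbf v_{in}\in H^{1/2}_{00}(\Gamma_{in})^d$ are always extended by zero, and we put $\mathbf g(\mathbf u)=\mathbf v_{in}+\mathbf u$. By Rellich's theorem on $\Gamma$, the embedding $\mathcal U\subset\mathcal T_1$ is compact. Let $c_0$ be a constant with $\|\mathbf k\|_{\mathcal T_1}\le c_0\|\mathbf k\|_{\mathcal U}$.

We use the forms

$$
e(\mathbf v,\mathbf w)=\nu(\mathbf v,\mathbf w),\qquad
c(\mathbf v,\mathbf w,\mathbf z)=\int_\Omega(\mathbf v\cdot\nabla)\mathbf w\cdot\mathbf z\,dx.
$$

If $C_S$ is the constant of the embedding $X\subset L^4(\Omega)^d$, Hölder's inequality gives

$$
|c(\mathbf v,\mathbf w,\mathbf z)|\le C_S^2\|\mathbf v\|\,\|\mathbf w\|\,\|\mathbf z\|. \tag{2.1}
$$

Let $Y=L^2(\Omega)\times\mathcal T_1$ and $Q=Y^*=L^2(\Omega)\times\mathcal T_1^*$, with the Hilbert product norms. Define $B:X\to Y$ by $B\mathbf v=(-\operatorname{div}\mathbf v,\ \mathbf v|_{\Gamma_1})$. For $p=(\pi,\mathbf t)\in Q$, consisting of a pressure and a boundary stress,

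$$
\langle p,B\boldsymbol\varphi\rangle=-\int_\Omega\pi\operatorname{div}\boldsymbol\varphi\,dx+\langle\mathbf t,\boldsymbol\varphi\rangle_{\Gamma_1}.
$$

The weak state problem [13, (2.7)] is therefore: *find $(\mathbf v,p)\in X\times Q$ such that*

$$
\begin{cases}
e(\mathbf v,\boldsymbol\varphi)+c(\mathbf v,\mathbf v,\boldsymbol\varphi)+\langle p,B\boldsymbol\varphi\rangle=0&\forall\boldsymbol\varphi\in X,\\
B\mathbf v=(0,\mathbf g(\mathbf u)).
\end{cases}\tag{2.2}
$$

The cost functional is

$$
\tilde J(\mathbf v,\mathbf u)=\frac12\|D\mathbf v-\mathbf z_d\|_{L^2(\Omega)}^2+\frac\tau2\|\mathbf u\|_{\mathcal U}^2,\qquad\tau\ge0. \tag{2.3}
$$

For the vorticity functional, $D\mathbf v=\nabla\times\mathbf v$ and $\mathbf z_d=\mathbf 0$. For the tracking functional, $D\mathbf v=\mathbf v$ and $\mathbf z_d\in L^2(\Omega)^d$ is the target. In both cases $\tilde J'_{\mathbf v}(\mathbf v,\mathbf u)\boldsymbol\psi=(D\mathbf v-\mathbf z_d,D\boldsymbol\psi)_{L^2(\Omega)}$.

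## 3 The Stokes solver

Besides basic functional analysis and the trace and embedding theorems, Sections 3–7 use one classical fact, which [13] also quotes (see [3] or [7, Chap. I, Cor. 2.4]):

**(D)** *On a bounded connected Lipschitz domain, every function in $L^2(\Omega)$ with zero mean is the divergence of a field in $H^1_0(\Omega)^d$.*

**Lemma 3.1.** *The operator $B$ maps $X$ onto $Y$.*

*Proof.* Let $X_0$ consist of the fields in $X$ that vanish on $\Gamma_1$. By (D), the space $\operatorname{div}X_0$ contains all functions with zero mean. It also contains a function with nonzero mean: take a smooth field supported near a point of $\Gamma_{out}$, with nonzero flux through $\Gamma_{out}$. Hence $\operatorname{div}X_0=L^2(\Omega)$. Given $(h,\mathbf g)\in Y$, lift the zero extension of $\mathbf g$ to a field $\mathbf w\in X$, and add a field of $X_0$ with divergence $-h-\operatorname{div}\mathbf w$. ∎

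The restriction of $B$ to $(\ker B)^\perp$ thus has a bounded inverse $L:Y\to X$. Let $L^*:X\to Q$ be its adjoint, put $\beta=\|L\|^{-1}$, and let $P$ be the orthogonal projection of $X$ onto $\ker B$. Then

$$
BL=I,\qquad LB=I-P. \tag{3.1}
$$

**Lemma 3.2.** *Let $\mathbf f\in X$ and $y\in Y$. A pair $(\mathbf v,p)\in X\times Q$ satisfies*

$$
\nu(\mathbf v+\mathbf f,\boldsymbol\varphi)+\langle p,B\boldsymbol\varphi\rangle=0\quad\forall\boldsymbol\varphi\in X,\qquad B\mathbf v=y,
$$

*if and only if*

$$
\mathbf v=Ly-P\mathbf f,\qquad p=-\nu L^*(\mathbf v+\mathbf f).
$$

*Proof.* Since $X=\ker B\oplus LY$, it is enough to test the first equation on the two summands. On $\ker B$ it says $P\mathbf v=-P\mathbf f$. On $LY$ it is the formula for $p$, because $BL=I$. Finally, $B\mathbf v=y$ is equivalent to $(I-P)\mathbf v=Ly$. ∎

## 4 Analysis of the state problem

For $\mathbf v,\mathbf w\in X$, define $N(\mathbf v)$ and $A_{\mathbf v}\mathbf w$ in $X$ by

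$$
\nu(N(\mathbf v),\boldsymbol\varphi)=c(\mathbf v,\mathbf v,\boldsymbol\varphi),\qquad
\nu(A_{\mathbf v}\mathbf w,\boldsymbol\varphi)=c(\mathbf v,\mathbf w,\boldsymbol\varphi)+c(\mathbf w,\mathbf v,\boldsymbol\varphi) \tag{4.1}
$$

for all $\boldsymbol\varphi\in X$. Since $N$ is quadratic,

$$
N(\mathbf v+\mathbf d)-N(\mathbf v)=A_{\mathbf v}\mathbf d+N(\mathbf d)=A_{\mathbf v+\mathbf d/2}\,\mathbf d. \tag{4.2}
$$

Set

$$
r=\frac{\nu}{4C_S^2},\qquad \eta=\frac{\beta r}{2},\qquad
\mathcal O=\{\mathbf u\in\mathcal U:\|\mathbf g(\mathbf u)\|_{\mathcal T_1}<\eta\}.
$$

By (2.1),

$$
\|A_{\mathbf v}\|\le\tfrac12\qquad\text{whenever }\|\mathbf v\|\le r. \tag{4.3}
$$

**Theorem 4.1.** *For $\mathbf u\in\mathcal O$, problem (2.2) has exactly one solution $\mathcal S(\mathbf u)=(\mathbf v(\mathbf u),p(\mathbf u))$ with $\|\mathbf v(\mathbf u)\|\le r$. It satisfies*

$$
\|\mathbf v(\mathbf u)\|\le\frac2\beta\|\mathbf g(\mathbf u)\|_{\mathcal T_1},\qquad
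\|p(\mathbf u)\|_Q\le\frac{3\nu}{\beta^2}\|\mathbf g(\mathbf u)\|_{\mathcal T_1}, \tag{4.4}
$$

*and, for $\mathbf u_1,\mathbf u_2\in\mathcal O$,*

$$
\|\mathbf v(\mathbf u_1)-\mathbf v(\mathbf u_2)\|\le\frac2\beta\|\mathbf u_1-\mathbf u_2\|_{\mathcal T_1}. \tag{4.5}
$$

*Proof.* By Lemma 3.2 with $\mathbf f=N(\mathbf v)$, problem (2.2) is equivalent to

$$
\mathbf v=L(0,\mathbf g(\mathbf u))-PN(\mathbf v),\qquad p=-\nu L^*(\mathbf v+N(\mathbf v)). \tag{4.6}
$$

By (4.2) and (4.3), $N$ is $\frac12$-Lipschitz on the ball $\|\mathbf v\|\le r$. In particular $\|N(\mathbf v)\|\le\|\mathbf v\|/2$ there. Since $\|L(0,\mathbf g(\mathbf u))\|<r/2$, the right-hand side of the first equation is a contraction of this ball into itself, and has exactly one fixed point in it. Writing $\mathbf v_i=\mathbf v(\mathbf u_i)$, we read from (4.6) that

$$
\|\mathbf v\|\le\beta^{-1}\|\mathbf g(\mathbf u)\|_{\mathcal T_1}+\tfrac12\|\mathbf v\|,\qquad
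\|p\|_Q\le\tfrac32\nu\beta^{-1}\|\mathbf v\|,
$$

$$
\|\mathbf v_1-\mathbf v_2\|\le\beta^{-1}\|\mathbf u_1-\mathbf u_2\|_{\mathcal T_1}+\tfrac12\|\mathbf v_1-\mathbf v_2\|.
$$

These give (4.4) and (4.5). ∎

**Remark 4.2.** The constants of [13] involve an inf-sup constant $\tilde\beta>0$, that is, a number with $\tilde\beta\|p\|_Q\le\|B^*p\|$ for all $p\in Q$. By (3.1), $L^*B^*=I$ and $B^*L^*=I-P$. The first identity shows that $\beta$ is such a number. The second gives $\tilde\beta\|L^*\|\le1$, so $\tilde\beta\le\beta$. The threshold [13, (3.5)] therefore satisfies

$$
\eta_0:=\frac{\tilde\beta}{60C_S^2}\min\{\nu,\nu^{-1}\}\le\frac{2}{15}\,\eta .
$$

The velocities constructed in [13] have norm at most $5\eta_0/\tilde\beta\le r/3$, so they coincide with ours.

## 5 Existence of an optimal control

Let $\mathcal U_{ad}$ be any nonempty, bounded, closed and convex subset of $\mathcal U$ contained in $\mathcal O$. The OCP is

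$$
J(\mathbf u):=\tilde J(\mathbf v(\mathbf u),\mathbf u)\to\min,\qquad\mathbf u\in\mathcal U_{ad}, \tag{5.1}
$$

with $\mathbf v(\mathbf u)$ given by Theorem 4.1. By Remark 4.2, this includes the case of [13], where $\|\mathbf v_{in}\|_{\mathcal T_1}\le\eta_0/2$ and $\mathcal U_{ad}=\{\mathbf u:c_0\|\mathbf u\|_{\mathcal U}\le\eta_0/2\}$.

**Theorem 5.1.** *Problem (5.1) has a solution.*

*Proof.* Some minimizing sequence $\mathbf u_n$ converges weakly in $\mathcal U$, hence strongly in $\mathcal T_1$, to a control $\hat{\mathbf u}\in\mathcal U_{ad}$. By (4.5), $\mathbf v(\mathbf u_n)\to\mathbf v(\hat{\mathbf u})$ in $X$. The norm of $\mathcal U$ is weakly lower semicontinuous, so $J(\hat{\mathbf u})\le\liminf J(\mathbf u_n)$. ∎

## 6 Differentiability of the solution map

The next result recovers [13, Thm. 6.1]. It is not needed for the optimality conditions. Here and in Section 7 we write

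$$
a_{\mathbf v}(\mathbf w,\boldsymbol\varphi)=e(\mathbf w,\boldsymbol\varphi)+c(\mathbf v,\mathbf w,\boldsymbol\varphi)+c(\mathbf w,\mathbf v,\boldsymbol\varphi)=\nu(\mathbf w+A_{\mathbf v}\mathbf w,\boldsymbol\varphi).
$$

**Theorem 6.1.** *The map $\mathcal S:\mathcal O\to X\times Q$ is Fréchet differentiable. With $\mathbf v=\mathbf v(\mathbf u)$, its derivative $\mathcal S'(\mathbf u)\mathbf k$ is the unique solution $(\mathbf w,p')\in X\times Q$ of*

$$
a_{\mathbf v}(\mathbf w,\boldsymbol\varphi)+\langle p',B\boldsymbol\varphi\rangle=0\quad\forall\boldsymbol\varphi\in X,\qquad B\mathbf w=(0,\mathbf k). \tag{6.1}
$$

*Proof.* By Lemma 3.2, problem (6.1) is equivalent to

$$
(I+PA_{\mathbf v})\mathbf w=L(0,\mathbf k),\qquad p'=-\nu L^*(I+A_{\mathbf v})\mathbf w .
$$

By (4.3) it has a unique solution, which is linear and bounded in $\mathbf k$. For $\mathbf u+\mathbf k\in\mathcal O$, put $\mathbf d=\mathbf v(\mathbf u+\mathbf k)-\mathbf v$. From (4.6) and (4.2),

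$$
\begin{aligned}
\mathbf d-\mathbf w&=-(I+PA_{\mathbf v})^{-1}PN(\mathbf d),\\
p(\mathbf u+\mathbf k)-p(\mathbf u)-p'&=-\nu L^*\big[(I+A_{\mathbf v})(\mathbf d-\mathbf w)+N(\mathbf d)\big].
\end{aligned}
$$

Both are $O(\|\mathbf k\|_{\mathcal T_1}^2)$ by (2.1) and (4.5). ∎

## 7 First order optimality conditions

We come to the main result.

**Theorem 7.1.** *Let $\mathbf u\in\mathcal O$, and let $\mathbf v=\mathbf v(\mathbf u)$ be given by Theorem 4.1. There is a unique multiplier $(\mathbf z,q,\mathbf s)\in X\times L^2(\Omega)\times\mathcal T_1^*$ solving the adjoint problem*

$$
\begin{cases}
a_{\mathbf v}(\boldsymbol\psi,\mathbf z)+\langle(q,\mathbf s),B\boldsymbol\psi\rangle=\tilde J'_{\mathbf v}(\mathbf v,\mathbf u)\boldsymbol\psi&\forall\boldsymbol\psi\in X,\\
B\mathbf z=0.
\end{cases}\tag{7.1}
$$

*The reduced cost $J$ is Fréchet differentiable at $\mathbf u$, with*

$$
J'(\mathbf u)\mathbf k=\tau(\mathbf u,\mathbf k)_{\mathcal U}+\langle\mathbf s,\mathbf k\rangle_{\Gamma_c}, \tag{7.2}
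$$

*where $\langle\mathbf s,\mathbf k\rangle_{\Gamma_c}$ is the value of $\mathbf s$ on the zero extension of $\mathbf k$. If $\hat{\mathbf u}$ solves (5.1) and $(\hat{\mathbf z},\hat q,\hat{\mathbf s})$ is its multiplier, then*

$$
J'(\hat{\mathbf u})(\mathbf k-\hat{\mathbf u})=\tau(\hat{\mathbf u},\mathbf k-\hat{\mathbf u})_{\mathcal U}+\langle\hat{\mathbf s},\mathbf k-\hat{\mathbf u}\rangle_{\Gamma_c}\ge0\qquad\forall\mathbf k\in\mathcal U_{ad}. \tag{7.3}
$$

*Proof.* Define $\mathbf j\in X$ by $\nu(\mathbf j,\cdot)=\tilde J'_{\mathbf v}(\mathbf v,\mathbf u)$. By Lemma 3.2 with $\mathbf f=A_{\mathbf v}^*\mathbf z-\mathbf j$ and $y=0$, problem (7.1) is equivalent to

$$
\mathbf z=P\mathbf j-PA_{\mathbf v}^*\mathbf z,\qquad (q,\mathbf s)=\nu L^*(\mathbf j-\mathbf z-A_{\mathbf v}^*\mathbf z).
$$

This has exactly one solution, since $\|PA_{\mathbf v}^*\|\le\frac12$ by (4.3).

Let $\mathbf u+\mathbf k\in\mathcal O$ and $\mathbf d=\mathbf v(\mathbf u+\mathbf k)-\mathbf v$, so that $B\mathbf d=(0,\mathbf k)$. Test the difference of the two state equations with $\mathbf z\in\ker B$, and test (7.1) with $\mathbf d$. This gives

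$$
a_{\mathbf v}(\mathbf d,\mathbf z)+c(\mathbf d,\mathbf d,\mathbf z)=0,\qquad
a_{\mathbf v}(\mathbf d,\mathbf z)+\langle\mathbf s,\mathbf k\rangle_{\Gamma_c}=\tilde J'_{\mathbf v}(\mathbf v,\mathbf u)\mathbf d .
$$

Expanding the squares in (2.3), we obtain the exact identity

$$
\begin{aligned}
J(\mathbf u+\mathbf k)-J(\mathbf u)={}&\tau(\mathbf u,\mathbf k)_{\mathcal U}+\langle\mathbf s,\mathbf k\rangle_{\Gamma_c}\\
&+\frac\tau2\|\mathbf k\|_{\mathcal U}^2+\frac12\|D\mathbf d\|_{L^2(\Omega)}^2-c(\mathbf d,\mathbf d,\mathbf z).
\end{aligned}\tag{7.4}
$$

The second line is $O(\|\mathbf k\|_{\mathcal U}^2)$ by (2.1) and (4.5), which proves (7.2). Finally, for $\mathbf k\in\mathcal U_{ad}$ the function $t\mapsto J(\hat{\mathbf u}+t(\mathbf k-\hat{\mathbf u}))$ on $[0,1]$ is minimal at $t=0$. Its derivative there is nonnegative, which is (7.3). ∎

**Remark 7.2.** Identity (7.4) also gives a sufficient condition of the kind found in [1]. If $\hat{\mathbf u}\in\mathcal U_{ad}$ and its multiplier satisfy (7.3), then by (2.1) and (4.5)

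$$
J(\mathbf k)-J(\hat{\mathbf u})\ge\Big(\frac\tau2-\frac{4c_0^2C_S^2}{\beta^2}\|\hat{\mathbf z}\|\Big)\|\mathbf k-\hat{\mathbf u}\|_{\mathcal U}^2\qquad\forall\mathbf k\in\mathcal U_{ad}.
$$

When the bracket is positive, $\hat{\mathbf u}$ is the only solution of (5.1).

## 8 Non-uniqueness of large states

We show that the condition $\|\mathbf v\|\le r$ cannot simply be deleted from Theorem 4.1. Lanzendörfer and Hron [12, Sect. 2.1] found a nonzero radial flow with zero Neumann data and no no-slip wall. We show that it persists when small no-slip arcs are added, by a perturbation argument in the manner of [5]. The example does not decide the question for the bypass geometry of [13], or for the channel of [14], where it is posed as an open problem.

**Proposition 8.1.** *Let $\Omega=\{x\in\mathbb R^2:1<|x|<2\}$ and $\nu>0$. There is a partition of $\Gamma$ as in Section 2 for which (2.2), with $\mathbf u=\mathbf 0$ and $\mathbf v_{in}=\mathbf 0$, has a nonzero solution besides the zero one.*

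*Proof.* Let $G$ be the symmetry group of a regular nonagon inscribed in the outer circle. It acts on fields by $\mathbf w\mapsto R\,\mathbf w(R^{-1}\cdot)$ and preserves $e$ and $c$. Let $W$ be the space of $G$-invariant divergence-free fields in $H^1(\Omega)^2$. These have zero mean, so $W$ is a Hilbert space under $(\cdot,\cdot)$. In Steps 1–4, $N$ and $A_{\mathbf v}$ are defined by (4.1) with $W$ in place of $X$.

*Step 1.* The flow of [12] is

$$
\mathbf v_*=\frac{2\nu x}{|x|^2},\qquad\pi_*=-\frac{2\nu^2}{|x|^2}.
$$

The field $\mathbf v_*\in W$ is harmonic, $(\mathbf v_*\cdot\nabla)\mathbf v_*=-\nabla\pi_*$, and $\nu\,\partial_{\mathbf n}\mathbf v_*=\pi_*\mathbf n$ on both circles. Integration by parts gives $N(\mathbf v_*)=-\mathbf v_*$. With $A=A_{\mathbf v_*}$, we have $A\mathbf v_*=2N(\mathbf v_*)$, so $(I+A)\mathbf v_*=-\mathbf v_*$.

*Step 2.* We show that $I+A$ is invertible on $W$. Both $|\mathbf v_*|$ and the operator norm of $\nabla\mathbf v_*$ are at most $2\nu$, so

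$$
|(A\mathbf w,\boldsymbol\varphi)|\le2\big(\|\mathbf w\|+\|\mathbf w\|_{L^2}\big)\|\boldsymbol\varphi\|_{L^2}. \tag{8.1}
$$

By Rellich's theorem $A^*$ is compact, and hence so is $A$. By the Fredholm alternative it suffices to prove injectivity.

Let $\mathbf w\in W$ be orthogonal to $\mathbf v_*$. Its average over all rotations is divergence-free and, by reflection symmetry, radial. It is therefore a multiple of $\mathbf v_*$. Being still orthogonal to $\mathbf v_*$, it vanishes.

Expand $w_1+iw_2$ in the angular modes $e^{in\theta}$. Invariance under $G$ allows only $n\equiv1\pmod 9$, and the mode $n=1$ is the average just considered. Thus only modes with $|n|\ge8$ occur, and

$$
\|\mathbf w\|_{L^2}\le\tfrac18\|\partial_\theta\mathbf w\|_{L^2}\le\tfrac14\|\mathbf w\|.
$$

By (8.1), $((I+A)\mathbf w,\mathbf w)\ge\frac38\|\mathbf w\|^2$. If $(I+A)(\alpha\mathbf v_*+\mathbf w)=\mathbf 0$, then $(I+A)\mathbf w=\alpha\mathbf v_*$. Taking the inner product with $\mathbf w$ gives $\mathbf w=\mathbf 0$, and then $\alpha=0$.

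*Step 3.* Let $\Sigma_\varepsilon$ be the union of the nine open arcs of the outer circle that have length $\varepsilon$ and are centred at the vertices. Let $P_\varepsilon$ be the orthogonal projection of $W$ onto

$$
W_\varepsilon=\{\mathbf w\in W:\mathbf w=\mathbf 0\text{ on }\Sigma_\varepsilon\}.
$$

We claim that $P_\varepsilon\to I$ strongly as $\varepsilon\to0$. Points of the plane have zero $H^1$-capacity, so each $\mathbf w\in W$ is an $H^1$-limit of fields $\mathbf w_n$ vanishing near the vertices. Then $\operatorname{div}\mathbf w_n\to0$ in $L^2$.

By the proof of Lemma 3.1, with the inner circle as outlet, the divergence maps the $H^1$ fields vanishing on the outer circle onto $L^2(\Omega)$. The open mapping theorem gives such fields $\mathbf y_n\to\mathbf 0$ with $\operatorname{div}\mathbf y_n=\operatorname{div}\mathbf w_n$. The $G$-averages of $\mathbf w_n-\mathbf y_n$ lie in $\bigcup_\varepsilon W_\varepsilon$ and tend to $\mathbf w$. The spaces $W_\varepsilon$ increase as $\varepsilon$ decreases, so the claim follows.

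*Step 4.* Since $A$ is compact, $P_\varepsilon A\to A$ in norm. Hence there is $M$ with $\|(I+P_\varepsilon A)^{-1}\|\le M$ for all small $\varepsilon$. Using (4.2), choose $0<\delta<\|\mathbf v_*\|$ so that $N$ is $\frac1{2M}$-Lipschitz on the ball $\|\mathbf d\|\le\delta$. Then fix a small $\varepsilon$ with $M\|(I-P_\varepsilon)\mathbf v_*\|\le\delta/2$. The map

$$
\mathbf d\mapsto-(I+P_\varepsilon A)^{-1}\big[(I-P_\varepsilon)\mathbf v_*+P_\varepsilon N(\mathbf d)\big]
$$

is a contraction of that ball into itself. Let $\mathbf d$ be its fixed point. Then $\mathbf v=\mathbf v_*+\mathbf d$ is nonzero, and $\mathbf v+P_\varepsilon N(\mathbf v)=\mathbf 0$ by (4.2) and Step 1. In other words,

$$
\mathbf v\in W_\varepsilon,\qquad e(\mathbf v,\boldsymbol\varphi)+c(\mathbf v,\mathbf v,\boldsymbol\varphi)=0\quad\forall\boldsymbol\varphi\in W_\varepsilon. \tag{8.2}
$$

*Step 5.* Let $\Gamma_1$ be an open arc compactly contained in $\Sigma_\varepsilon$, divided into two arcs $\Gamma_c$ and $\Gamma_{in}$. Put $\Gamma_w=\Sigma_\varepsilon\setminus\overline{\Gamma_1}$ and $\Gamma_{out}=\Gamma\setminus\overline{\Sigma_\varepsilon}$. The assumptions of Section 2 hold, and $\ker B$ consists of all divergence-free $H^1$ fields vanishing on $\Sigma_\varepsilon$.

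Since $\mathbf v$ is $G$-invariant, the expression in (8.2) is unchanged when $\boldsymbol\varphi$ is replaced by its $G$-average. It therefore vanishes for every $\boldsymbol\varphi\in\ker B$. As $\mathbf v\in\ker B$, this is the first equation of (4.6) with $\mathbf g=\mathbf 0$. The second equation supplies $p$. ∎

## Conclusions

For small data, one projection formula turns the state, linearized and adjoint problems into contractions with constant $1/2$. The optimality system of [13] then follows from identity (7.4), for both cost functionals, every $\tau\ge0$ and $d=2,3$. All these results concern the small solution of the state problem, and Proposition 8.1 shows that other solutions can exist.
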